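# A short duality proof of the Koopman-type tracking bound for stable linear non-minimum phase systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the tracking theorem of Li and Ji (2023). The plant is a stable single-input single-output linear system with no zeros on the imaginary axis. Its input is a finite combination of time shifts and derivatives of a bounded desired output. When the shifts are finely spaced and cover a long window, the tracking error is eventually below any prescribed tolerance plus a term linear in the disturbance bounds. The proof uses one change of variable and one application of the Hahn–Banach theorem, and it never constructs an inverse of the plant. We also show that the long window, which the original proof uses but the original statement leaves implicit, is necessary.

## I. INTRODUCTION

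Output tracking is difficult for a non-minimum phase (NMP) system because a zero in the right half-plane makes the causal inverse unstable. Accurate feedforward control therefore needs future values of the desired output.

The standard model-based approach is stable inversion, which computes a bounded non-causal solution of the internal dynamics (Devasia et al., 1996). Zou and Devasia (1999) quantified the preview time that this requires. Marro et al. (2002) described a discrete-time inverse by convolution profiles, with a finite impulse response implementation.

Data-driven methods named after Koopman (1931) instead write the input as a linear combination of fixed functions of the desired output, and fit the coefficients. Yan and Devasia (2022) developed such operators for minimum phase systems. Li and Ji (2023) extended them to NMP systems with bounded disturbances. Their Theorem 1 states that suitable coefficients exist, and theirs is the only proof of it that we know. That proof passes to a normal form, splits the internal dynamics into stable and unstable parts, and invokes the stable inversion integral. It then truncates the integral, replaces it by a Riemann sum, and carries the errors from the internal state to the input and on to the output.

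In this paper, all of those steps are replaced by one observation. Once the highest derivative of the desired output is fed forward, it only remains to approximate one integrable function by translates of the impulse response. By duality, this can fail only if a nonzero input, bounded on the whole time axis, produces zero output. Such an input would require a zero on the imaginary axis.

The density statement involved, Lemma 1, is a special case of the approximation theorem of Wiener (1932). Treating that theorem through the equation $g*\varphi=0$ is classical; see Korevaar (1965), Kac (1965) and Rudin (1991, Chapter 9). Approximation by translates taken from fine grids is studied by Feichtinger and Gumber (2020). We use none of these results, since the case needed here follows in a few lines from the state equation.

The paper makes two contributions. The first is the short proof, which also gives an explicit disturbance constant and coefficients that serve all desired outputs with a given bound. The second is a lower bound showing that the window condition cannot be omitted. That bound adapts the familiar interpolation constraint at an NMP zero; compare Chen et al. (2001) and Middleton et al. (2004).

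Section II collects notation and standard facts, and Section III states the problem. Section IV contains the proofs, Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

$L^1$ is the space of real integrable functions on $\mathbb R$, with norm $\|\cdot\|_1$, and $\|\cdot\|_\infty$ is the supremum norm. Convolution is $(g*\varphi)(t)=\int_{\mathbb R}g(t-\sigma)\varphi(\sigma)\,d\sigma$, so that $\|g*\varphi\|_\infty\le\|g\|_1\|\varphi\|_\infty$. We write $g_\tau(t)=g(t-\tau)$ and $D=d/dt$. The adjugate of a matrix is denoted by $\operatorname{adj}$.

### B. Standard facts

Three textbook facts are used. For the first two, see Rudin (1987, Theorems 5.19, 6.16 and 9.5).

**(F1) Hahn–Banach.** If a subspace $V\subset L^1$ is not dense, there is a nonzero $\varphi\in L^\infty(\mathbb R)$ with $\int v(\sigma)\varphi(-\sigma)\,d\sigma=0$ for all $v\in V$.

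**(F2) Continuity of translation.** For $g\in L^1$, the map $\tau\mapsto g_\tau$ is continuous from $\mathbb R$ to $L^1$.

**(F3) Smoothing.** If $\varphi\in L^\infty(\mathbb R)$ is nonzero, then $\varphi*\chi\ne0$ for some smooth compactly supported $\chi$. The function $\varphi*\chi$ and all its derivatives $\varphi*\chi^{(j)}$ are bounded.

## III. PROBLEM STATEMENT

For $t\ge0$, consider the system

$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu+\mathbf Gw,\qquad y=\mathbf C\mathbf x+h, \tag{1}$$

with state $\mathbf x(t)\in\mathbb R^n$, scalar input $u$ and scalar output $y$.

**Assumption 1:** The disturbances $w$ and $h$ are bounded and measurable. If they are random, all statements apply to each sample path.

The transfer function from $u$ to $y$ is $\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B=b(s)/a(s)$, where

$$a(s)=\det(s\mathbf I-\mathbf A),\qquad b(s)=\mathbf C\operatorname{adj}(s\mathbf I-\mathbf A)\mathbf B. \tag{2}$$

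**Assumption 2:** The relative degree is $r$, with $1\le r\le n$. That is, $b$ has degree $n-r$ and leading coefficient $k\neq0$.

Expanding $b(s)/a(s)=\sum_{i\ge0}\mathbf C\mathbf A^i\mathbf B\,s^{-i-1}$ at infinity gives

$$\mathbf C\mathbf A^i\mathbf B=0\quad(0\le i<r-1),\qquad \mathbf C\mathbf A^{r-1}\mathbf B=k. \tag{3}$$

**Assumption 3:** Every root of $a$ has negative real part, so $e^{\mathbf At}$ decays exponentially. No root of $b$ lies on the imaginary axis.

Li and Ji also assume that $b$ has a root with positive real part. We need this only in Theorem 2.

**Assumption 4:** The desired output satisfies $y_d\in C^r(\mathbb R)$ and $|y_d(t)|\le M$ for all $t$, where $M>0$. Its derivatives need not be bounded.

The task is to compute $u$ from $y_d$ alone so that $y(t)-y_d(t)$ is small for large $t$.

## IV. MAIN RESULTS

Part A states and proves the tracking theorem. Part B, which is not needed for that proof, shows that the window condition is necessary.

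### A. Koopman-type operator and its tracking accuracy

**Definition 1** (Li and Ji, 2023). Given a positive integer $N$ and a step $\Delta t>0$, let $\Phi(t)\in\mathbb R^{2N+r}$ have the entries

$$y_d(t-\ell\Delta t)\quad(-N<\ell\le N),\qquad y_d^{(i)}(t)\quad(1\le i\le r).$$

The *Koopman-type operator* with parameter $\mathbf K\in\mathbb R^{2N+r}$ produces the input $u(t)=\langle\mathbf K,\Phi(t)\rangle$.

**Theorem 1:** Let Assumptions 1–4 hold, and fix any positive $\delta\ge\int_0^\infty|\mathbf Ce^{\mathbf A\sigma}\mathbf G|\,d\sigma$. For every $\epsilon>0$ there are $T>0$ and $\Delta\hat t>0$ with the following property. Whenever $0<\Delta t<\Delta\hat t$ and $N>\hat N:=T/\Delta t$, there is a $\mathbf K$ such that, from any initial state,

$$|y(t)-y_d(t)|\le\epsilon+\delta\|w\|_\infty+\|h\|_\infty \tag{4}$$

for all sufficiently large $t$. The choices of $T$, $\Delta\hat t$ and $\mathbf K$ do not depend on the disturbances, and they depend on $y_d$ only through $M$.

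*Remark 1:* This is Theorem 1 of Li and Ji, with two points made explicit as their proof requires.

- Their statement does not say that $\hat N$ depends on $\Delta t$, but their proof chooses it to make a term $e^{-\alpha N\Delta t}$ small. Theorem 2 shows that the dependence is unavoidable.
- Their hypothesis $y_d\le M$ is used as $|y_d|\le M$. Section V shows that the one-sided bound would not suffice.

The function printed as $r(t)$ in their inequality is the output disturbance $h(t)$.

**Proof.** Define $g,f\in L^1$ to be zero for $t<0$, and for $t\ge0$ let

$$g(t)=\mathbf Ce^{\mathbf At}\mathbf B,\qquad f(t)=k^{-1}\mathbf Ce^{\mathbf At}\mathbf A^r\mathbf B.$$

*Step 1: the error is a convolution.* For any real numbers $c_j$ and $\tau_j$, apply the input

$$u=k^{-1}y_d^{(r)}+v,\qquad v(t)=\sum_{j=1}^m c_j\,y_d(t-\tau_j). \tag{5}$$

We make the usual substitution for removing input derivatives from a state equation,

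$$\mathbf z=\mathbf x-k^{-1}\sum_{i=0}^{r-1}\mathbf A^i\mathbf B\,y_d^{(r-1-i)}.$$

The sum telescopes in $\dot{\mathbf z}-\mathbf A\mathbf z$, and (3) gives $\mathbf C\mathbf z=\mathbf C\mathbf x-y_d$. Hence

$$\dot{\mathbf z}=\mathbf A\mathbf z+k^{-1}\mathbf A^r\mathbf B\,y_d+\mathbf Bv+\mathbf Gw,\qquad y-y_d=\mathbf C\mathbf z+h.$$

By variation of constants,

$$
\begin{aligned}
y(t)-y_d(t)={}&\mathbf Ce^{\mathbf At}\mathbf z(0)+\int_0^t\big[f(\sigma)y_d(t-\sigma)+g(\sigma)v(t-\sigma)\big]\,d\sigma\\
&+\int_0^t\mathbf Ce^{\mathbf A\sigma}\mathbf G\,w(t-\sigma)\,d\sigma+h(t).
\end{aligned}
$$

Since $y_d$ and $v$ are bounded, extending the first integral to $(0,\infty)$ changes it by $o(1)$ as $t\to\infty$. The extended integral is $f*y_d+g*v=(f+\sum_jc_jg_{\tau_j})*y_d$. Therefore

$$|y(t)-y_d(t)|\le M\Big\|f+\sum_jc_jg_{\tau_j}\Big\|_1+\delta\|w\|_\infty+\|h\|_\infty+o(1). \tag{6}$$

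*Step 2: the first term can be made small.*

**Lemma 1:** The translates $g_\tau$, $\tau\in\mathbb R$, span a dense subspace of $L^1$.

**Proof.** Otherwise (F1) gives a bounded $\varphi\ne0$ with $g*\varphi=0$. Smoothing preserves this equation, so by (F3) we may assume that $\varphi$ is smooth with all derivatives bounded. The smooth function

$$\boldsymbol\xi(t)=\int_{-\infty}^te^{\mathbf A(t-\sigma)}\mathbf B\varphi(\sigma)\,d\sigma$$

satisfies $(D\mathbf I-\mathbf A)\boldsymbol\xi=\mathbf B\varphi$ and $\mathbf C\boldsymbol\xi=g*\varphi=0$. Applying $\mathbf C\operatorname{adj}(D\mathbf I-\mathbf A)$ to the first equation and using (2), we get

$$b(D)\varphi=a(D)\,\mathbf C\boldsymbol\xi=0.$$

Consider the bounded complex functions on $\mathbb R$ whose derivatives are all bounded. Each factor $D-\lambda$ of $b(D)$ maps this space into itself. It is also injective there, because $\operatorname{Re}\lambda\ne0$ makes $e^{\lambda t}$ unbounded on $\mathbb R$. Hence $\varphi=0$, a contradiction. ∎

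By Lemma 1, we can fix finitely many $c_j$ and $\tau_j$ with

$$M\Big\|f+\sum_jc_jg_{\tau_j}\Big\|_1<\epsilon. \tag{7}$$

*Step 3: round the shifts to the grid.* By (F2), there is $\Delta\hat t>0$ such that (7) remains true when each $\tau_j$ moves by less than $\Delta\hat t$. Put $T=1+\max_j|\tau_j|$. If $\Delta t<\Delta\hat t$ and $N\Delta t>T$, replace $\tau_j$ by $\ell_j\Delta t$, where $\ell_j=\lceil\tau_j/\Delta t\rceil$. Then (7) still holds. Also $-N<\ell_j\le N$, so (5) has the form $\langle\mathbf K,\Phi(t)\rangle$. Now (6) and the strict inequality (7) give (4) for large $t$. Apart from the grid, these choices used only $f$, $g$, $k$, $M$ and $\epsilon$. ∎

*Remark 2:* Only the highest derivative in $\Phi$ is used. The vector $\mathbf K$ has at most $m+1$ nonzero entries, with $m$ independent of $N$ and $\Delta t$. The rounding acts on $g$ rather than on $y_d$, so no uniform continuity of $y_d$ is needed.

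*Remark 3:* The theorem asserts the existence of $\mathbf K$, and this proof gives no formula for $\mathbf K$ and no rate for $T$. Li and Ji obtain $\mathbf K$ in practice by least squares on measured responses. The accuracy of that estimate is a separate question, which is not treated here.

### B. Necessity of a long window

**Theorem 2:** Let Assumptions 2 and 3 hold, let $w=h=0$, and suppose that $b(\lambda)=0$ with $\mu=\operatorname{Re}\lambda>0$. There are a smooth $y_d$ with $|y_d|\le1$ and a constant $c>0$ such that, for all $N$, $\Delta t$, $\mathbf K$ and all initial states,

$$\limsup_{t\to\infty}|y(t)-y_d(t)|\ge c\,e^{-\mu N\Delta t}. \tag{8}$$

**Proof.** Choose a smooth real function $p$ supported in $[0,1]$, with $|p|\le1$ and $P:=\int e^{-\lambda t}p(t)\,dt\neq0$. Put

$$y_d(t)=\sum_{j\ge1}p(t-j^2),\qquad L=N\Delta t,\qquad t_j=j^2-L.$$

For any $\mathbf K$ the input is bounded, and hence so is the state. The input vanishes on the interval $((j-1)^2+1+L,\;t_j)$, whose length tends to infinity. Thus $\mathbf x(t_j)\to0$.

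The row vector $\mathbf q=\mathbf C(\lambda\mathbf I-\mathbf A)^{-1}$ satisfies $\mathbf q\mathbf B=0$ and $\mathbf q\mathbf A=\lambda\mathbf q-\mathbf C$. Therefore $D(\mathbf q\mathbf x)=\lambda\mathbf q\mathbf x-y$, and integration gives

$$\int_0^\infty e^{-\lambda\sigma}y(t_j+\sigma)\,d\sigma=\mathbf q\mathbf x(t_j)\longrightarrow0.$$

On the other hand, for large $j$,

$$\int_0^\infty e^{-\lambda\sigma}y_d(t_j+\sigma)\,d\sigma=Pe^{-\lambda L}\sum_{i\ge j}e^{-\lambda(i^2-j^2)}\longrightarrow Pe^{-\lambda L}.$$

The two integrals differ by at most $\mu^{-1}\sup_{t\ge t_j}|y(t)-y_d(t)|$. This proves (8) with $c=\mu|P|$. ∎

*Remark 4:* If $N$ is fixed and $\Delta t\to0$, the right side of (8) tends to $c$. So for this $y_d$ and any $\epsilon<c$, no threshold $\hat N$ independent of $\Delta t$ can guarantee (4).

## V. EXAMPLE

The plant simulated by Li and Ji has transfer function

$$\frac{b(s)}{a(s)}=\frac{(s-1)(s+2)}{(s+1)(s+\tfrac12)(s^2+2s+2)},$$

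so $r=2$ and $k=1$. The input (5) is $\ddot y_d$ plus finitely many weighted shifts of $y_d$. Lemma 1 comes down to the fact that $\beta_1e^{t}+\beta_2e^{-2t}$ is bounded on $\mathbb R$ only when $\beta_1=\beta_2=0$. Theorem 2 applies with $\mu=1$.

This plant also shows why Assumption 4 must be two-sided. Take $w=h=0$ and $y_d(t)=-e^t$, which is bounded above. Every Koopman-type input is then a multiple of $e^t$. Since $b(1)=0$, the output tends to zero, and the tracking error is unbounded for every $\mathbf K$.

## VI. CONCLUSIONS

For a stable plant with no imaginary-axis zeros, the tracking theorem of Li and Ji follows from the error bound (6) and the density of the translates of the impulse response. The zeros enter the proof only once, through the unboundedness of $e^{\lambda t}$ on the real line, so stable and unstable zeros need no separate treatment. When the plant has a zero in the right half-plane, the window $N\Delta t$ must in general grow as the tolerance shrinks.
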